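# A short proof of strong convergence of an inertial viscosity algorithm for split common fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of H.-Y. Chen's strong convergence theorem for an inertial viscosity algorithm with nearly contractive mappings. The setting is that of the original theorem: a solvable split common fixed point problem in Hilbert spaces, for strongly quasi-nonexpansive and demicontractive operators satisfying the demiclosedness condition. One estimate for the underlying operator shows that the iterates enter every small ball about the limit and stay there. No preliminary bound on the iterates and no convergence lemma for real sequences is needed, and the hypotheses on the parameters are slightly weakened. The companion weak convergence theorem is also proved in full, by a condensed form of the classical argument.

**MSC:** 47H09; 47H10; 47J25

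**Keywords:** Split common fixed point problems; Inertial methods; Viscosity approximation; Demicontractive mappings; Nearly contractive mappings

## 1 Introduction

Let $\mathcal H,\mathcal K_1,\dots,\mathcal K_p$ be real Hilbert spaces, and write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$. Mappings $U_i:\mathcal H\to\mathcal H$, $T_i:\mathcal K_i\to\mathcal K_i$ and bounded linear operators $A_i:\mathcal H\to\mathcal K_i$ determine the following problem.

*General Split Common Fixed Point Problem* (GSCFPP)

$$
\text{Find a point of }\ \Gamma:=\{x\in\mathcal H\mid x\in \operatorname{Fix}(U_i)\text{ and }A_ix\in\operatorname{Fix}(T_i),\ i=1,\dots,p\}.
$$

Families of different lengths are covered by adding identity mappings to the shorter one.

The case $p=1$ goes back to Censor and Segal [6], and to Moudafi [13] for demicontractive mappings. Chen, Sahu, and Wong [8] studied the general problem. Chen [7] then added an inertial term and obtained a weakly convergent Krasnosel'skiĭ–Mann algorithm [7, Theorem 3.7] and a strongly convergent viscosity algorithm [7, Lemma 3.10 and Theorem 3.12]. The strong convergence result takes up most of the analysis in [7], and it is our main subject.

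Results of this kind are usually proved in four stages. One bounds the iterates, derives recursive inequalities for their squared distance to the limit, and studies subsequences along which a residual vanishes. One then applies a lemma on real sequences, such as those of Xu [18] and Maingé [11], or the combined forms of Saejung and Yotkaew [15] and He and Yang [9]. The proof in [7] follows this plan, using [9].

Among results without inertia, the viscosity theorem of Aoyama and Kohsaka [3] is closely related. Aoyama [2] gives short proofs of similar theorems by reducing them to known convergence theorems for Halpern's iteration. The recent treatment of that iteration in $\mathbb R^n$ by Barros, Guigues, Behling, and Santos rests on another lemma about subsequences [4, Lemma 3.1].

We prove instead one estimate for the operator, valid on the whole space and independent of the iteration (Lemma 3.7). The triangle inequality turns it into

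$$
\|x_{n+1}-x^*\|\le\max\{\varepsilon,\|x_n-x^*\|\}-\varepsilon^2s_nt_n \tag{1.1}
$$

for each small $\varepsilon>0$ and all large $n$. Here $x^*$ is the prescribed limit, and the parameters satisfy $\sum s_nt_n=\infty$. Convergence follows at once.

Several ingredients have precedents. Comparing a viscosity step with a Halpern step anchored at $f(x^*)$ is an idea of Suzuki [17]. Yamada and Ogura [19] used uniform descent away from the fixed point set, under an additional quasi-shrinking hypothesis. Trapping iterates in a neighborhood by means of a divergent series is familiar from subgradient methods [16]. Our contribution is Lemma 3.7 and the direct passage from it to (1.1).

Section 2 fixes the terminology. Section 3 contains the convergence proofs, which use only basic facts about Hilbert spaces. Section 4 records the consequence for split monotone variational inclusions.

## 2 Preliminaries

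The symbol $I$ stands for the identity of any of the spaces. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\omega_w(x_n)$ for the set of weak limits of subsequences of $\{x_n\}$. For a bounded sequence this set is nonempty, and the sequence converges weakly if the set is a singleton.

**Definition 2.1** Let $T$ be a self-mapping of a Hilbert space with $\operatorname{Fix}(T)\neq\emptyset$.

- $T$ is *$\alpha$-strongly quasi-nonexpansive*, where $\alpha>0$, if for all $x$ and all $q\in\operatorname{Fix}(T)$,
$$\|Tx-q\|^2\le\|x-q\|^2-\alpha\|x-Tx\|^2 .$$
- $T$ is *$\beta$-demicontractive*, where $\beta<1$, if for all $x$ and all $q\in\operatorname{Fix}(T)$,
$$2\langle x-Tx,x-q\rangle\ge(1-\beta)\|x-Tx\|^2 .$$
- $I-T$ is *demiclosed at zero* if $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$ together imply $Ty=y$.

**Definition 2.2** Mappings $f_n:\mathcal H\to\mathcal H$ are *nearly contractive* with constants $(\kappa_n,a_n)\in[0,1)\times[0,\infty)$ if $a_n\to0$ and

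$$
\|f_n(x)-f_n(y)\|\le\kappa_n\|x-y\|+a_n,\qquad \forall x,y\in\mathcal H,\ n\ge1 .
$$

The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$
\langle u-P_Cu,\;y-P_Cu\rangle\le0,\qquad\forall u\in\mathcal H,\ y\in C. \tag{2.1}
$$

## 3 Convergence of the iterative algorithms for GSCFPP

The following assumptions, taken from [7], are in force throughout this section. The set $\Gamma$ is nonempty and, for $i=1,\dots,p$:

- $U_i$ is $\alpha_i$-strongly quasi-nonexpansive and $T_i$ is $\beta_i$-demicontractive;
- $I-U_i$ and $I-T_i$ are demiclosed at zero;
- $\gamma_i>0$ and $\gamma_i\|A_i\|^2<1-\beta_i$.

**Definition 3.1** ([8]) For weights $\omega_i>0$ with sum $1$, put

$$
S=\sum_{i=1}^p\omega_iU_i\big(I-\gamma_iA_i^*(I-T_i)A_i\big).
$$

For $q\in\Gamma$ we also write $D_q(x)=\|x-q\|^2-\|Sx-q\|^2$. The next lemma collects known properties of $S$ [8, 13]. We include its proof so that nothing has to be taken from those papers.

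**Lemma 3.2** *Let $q\in\Gamma$.*

(a) *$D_q(x)\ge0$ for all $x\in\mathcal H$.*

(b) *If $D_q(y_k)\to0$, then $Sy_k-y_k\to0$ and $\omega_w(y_k)\subset\Gamma$.*

(c) *$\Gamma$ is closed and convex.*

*Proof* Put $R_i=(I-T_i)A_i$, $V_i=I-\gamma_iA_i^*R_i$ and $c_i=\gamma_i(1-\beta_i-\gamma_i\|A_i\|^2)>0$. Since $T_i$ is demicontractive,

$$
\begin{aligned}
\|V_ix-q\|^2&=\|x-q\|^2-2\gamma_i\langle R_ix,A_ix-A_iq\rangle+\gamma_i^2\|A_i^*R_ix\|^2\\
&\le\|x-q\|^2-c_i\|R_ix\|^2 .
\end{aligned}
$$

Apply the defining inequality of $U_i$ at $V_ix$ and average over $i$. By convexity of $\|\cdot\|^2$,

$$
D_q(x)\ge\sum_{i=1}^p\omega_i\big(c_i\|R_ix\|^2+\alpha_i\|(I-U_i)V_ix\|^2\big).
$$

This proves (a).

If $D_q(y_k)\to0$, then $R_iy_k\to0$ and $(I-U_i)V_iy_k\to0$ for each $i$. Hence $V_iy_k-y_k\to0$ and $Sy_k-y_k\to0$. Along a subsequence with $y_k\rightharpoonup y$, we have $V_iy_k\rightharpoonup y$ and $A_iy_k\rightharpoonup A_iy$, so demiclosedness gives $y\in\Gamma$. This proves (b).

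Each set $\{w\mid\|Sx-w\|\le\|x-w\|\}$, $x\in\mathcal H$, is a closed half-space or all of $\mathcal H$, and contains $\Gamma$ by (a). If $w$ belongs to all these sets, the choice $x=w$ gives $Sw=w$, and (b) with $y_k\equiv w$ gives $w\in\Gamma$. Thus $\Gamma$ is their intersection, which proves (c). ∎

### 3.1 Weak convergence: the inertial Krasnosel'skiĭ–Mann algorithm

**Algorithm 3.3** (iKMA [7]) Given $x_0,x_1\in\mathcal H$, compute for $n\ge1$

$$
\begin{cases}
z_n=x_n+\vartheta_n(x_n-x_{n-1}),\\
x_{n+1}=(1-s_n)z_n+s_nSz_n .
\end{cases}
$$

**Theorem 3.4** ([7, Theorem 3.7]) *Suppose that $0<a\le s_n\le1$ and $0\le\vartheta_n\le\vartheta<1$ for all $n$, and that $\sum_n\vartheta_n\|x_n-x_{n-1}\|^2<\infty$. Then the iterates of Algorithm 3.3 converge weakly to a point of $\Gamma$.*

*Proof* Fix $q\in\Gamma$, and put $\varphi_n=\|x_n-q\|^2$ and $\delta_n=\vartheta_n(1+\vartheta_n)\|x_n-x_{n-1}\|^2$. Convexity, Lemma 3.2(a) and expansion of the square give

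$$
\varphi_{n+1}+aD_q(z_n)\le\|z_n-q\|^2=\varphi_n+\vartheta_n(\varphi_n-\varphi_{n-1})+\delta_n . \tag{3.1}
$$

Define $b_0=\varphi_1$ and $b_n=\vartheta b_{n-1}+\delta_n$. These numbers are nonnegative, and summing geometric series gives $\sum b_n=(\varphi_1+\sum\delta_n)/(1-\vartheta)<\infty$. Starting from $\varphi_1-\varphi_0\le b_0$, induction in (3.1) yields

$$
\varphi_{n+1}-\varphi_n\le b_n-aD_q(z_n)\le b_n,\qquad n\ge1 .
$$

So the nonnegative sequence $\varphi_n+\sum_{k\ge n}b_k$ decreases by at least $aD_q(z_n)$ at step $n$. Hence $\{\varphi_n\}$ converges and $D_q(z_n)\to0$. Since $\|z_n-x_n\|^2\le\delta_n\to0$, Lemma 3.2(b) shows that the bounded sequence $\{x_n\}$ satisfies $\omega_w(x_n)\subset\Gamma$.

If $q,q'\in\omega_w(x_n)$, then $\|x_n-q\|^2-\|x_n-q'\|^2$ converges, and therefore so does $\langle x_n,q-q'\rangle$. The latter limit equals both $\langle q,q-q'\rangle$ and $\langle q',q-q'\rangle$, so $q=q'$. ∎

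*Remark* 3.5 This is the argument of Álvarez and Attouch [1] (see also [10]), arranged around one monotone sequence and followed by Opial's uniqueness argument [14]. We claim no new idea in it.

### 3.2 Strong convergence: the inertial viscosity algorithm

The next algorithm is an inertial version of Moudafi's viscosity method [12].

**Algorithm 3.6** (iNCVA [7]) Let $s_n\in(0,1]$, $t_n\in(0,1)$ and $\vartheta_n\ge0$, and let $\{f_n\}$ be nearly contractive with constants $(\kappa_n,a_n)$. Given $x_0,x_1\in\mathcal H$, compute for $n\ge1$

$$
\begin{cases}
z_n=x_n+\vartheta_n(x_n-x_{n-1}),\\
x_{n+1}=(1-s_n)z_n+s_n\big(t_nf_n(z_n)+(1-t_n)Sz_n\big).
\end{cases}
$$

The key fact is that, for small $t$, the mapping $x\mapsto tu+(1-t)Sx$ shrinks all balls about $P_\Gamma u$ of radius at least $\varepsilon$ by almost the factor $1-t$.

**Lemma 3.7** *Let $u\in\mathcal H$, $x^*=P_\Gamma u$ and $\varepsilon>0$, and put $\rho(x)=\max\{\varepsilon,\|x-x^*\|\}$. There is $\tau\in(0,1)$ such that*

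$$
\|tu+(1-t)Sx-x^*\|\le(1-t+\varepsilon t)\,\rho(x),\qquad\forall x\in\mathcal H,\ t\in(0,\tau). \tag{3.2}
$$

*Proof* Put $v=u-x^*$ and $\lambda=t/(1-t)$. Divided by $1-t$, the inequality reads $\|Sx-x^*+\lambda v\|\le(1+\varepsilon\lambda)\rho(x)$. If no $\tau$ exists, there are positive numbers $\lambda_k\to0$ and points $y_k$ with

$$
\|Sy_k-x^*+\lambda_kv\|^2>(1+2\varepsilon\lambda_k)\rho(y_k)^2\ge\|y_k-x^*\|^2+2\varepsilon\lambda_k\rho(y_k)^2 .
$$

Expanding the left side and dividing by $\lambda_k$, we get

$$
\frac{D_{x^*}(y_k)}{\lambda_k}+2\varepsilon\rho(y_k)^2<2\langle v,Sy_k-x^*\rangle+\lambda_k\|v\|^2. \tag{3.3}
$$

By Lemma 3.2(a), the first term is nonnegative and the right side is at most $2\|v\|\rho(y_k)+\lambda_k\|v\|^2$. Comparing the quadratic term with the linear one shows that $\{\rho(y_k)\}$ is bounded. Then (3.3) gives $D_{x^*}(y_k)\to0$.

Pass to a subsequence with $y_k\rightharpoonup y$. By Lemma 3.2(b), $y\in\Gamma$ and $Sy_k\rightharpoonup y$. The left side of (3.3) is at least $2\varepsilon^3$, so in the limit $\langle u-x^*,y-x^*\rangle\ge\varepsilon^3$. This contradicts (2.1). ∎

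For a contraction $f$ on $\mathcal H$, the mapping $P_\Gamma f$ is also a contraction, so it has a unique fixed point.

**Theorem 3.8** *Let $f$ be a contraction on $\mathcal H$ and let $x^*=P_\Gamma f(x^*)$. Suppose that*

(H1) *$t_n\to0$ and $\sum_n s_nt_n=\infty$;*

(H2) *$\limsup_n\kappa_n<1$ and $f_n(x^*)\to f(x^*)$;*

(H3) *$\dfrac{\vartheta_n}{s_nt_n}\|x_n-x_{n-1}\|\to0$.*

*Then the iterates of Algorithm 3.6 converge strongly to $x^*$.*

*Proof* Put $u=f(x^*)$. Take any $\varepsilon>0$ with $\limsup_n\kappa_n<1-3\varepsilon$, and let $\rho$ and $\tau$ be as in Lemma 3.7. Since $\rho\ge\varepsilon$, the hypotheses provide $N$ such that, for all $n\ge N$, we have $t_n<\tau$, $\|z_n-x_n\|\le\varepsilon^2s_nt_n$ and

$$
\|f_n(z_n)-u\|\le\kappa_n\|z_n-x^*\|+a_n+\|f_n(x^*)-u\|\le(1-3\varepsilon)\rho(z_n).
$$

For these $n$, the triangle inequality and (3.2) give

$$
\begin{aligned}
\|x_{n+1}-x^*\|
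&\le(1-s_n)\|z_n-x^*\|+s_n\|t_nu+(1-t_n)Sz_n-x^*\|+s_nt_n\|f_n(z_n)-u\|\\
&\le\big[1-s_n+s_n(1-t_n+\varepsilon t_n)+s_nt_n(1-3\varepsilon)\big]\rho(z_n)\\
&=\rho(z_n)-2\varepsilon s_nt_n\rho(z_n).
\end{aligned}
$$

As $\varepsilon\le\rho(z_n)\le\rho(x_n)+\varepsilon^2s_nt_n$, it follows that

$$
\|x_{n+1}-x^*\|\le\max\{\varepsilon,\|x_n-x^*\|\}-\varepsilon^2s_nt_n,\qquad n\ge N. \tag{3.4}
$$

While the distance $\|x_n-x^*\|$ exceeds $\varepsilon$, it therefore drops by at least $\varepsilon^2s_nt_n$ at step $n$. Since $\sum s_nt_n=\infty$, we have $\|x_m-x^*\|\le\varepsilon$ for some $m\ge N$. By (3.4), the same bound holds for all $n\ge m$. As $\varepsilon$ can be taken arbitrarily small, $x_n\to x^*$. ∎

*Remark* 3.9 Theorem 3.8 contains [7, Lemma 3.10] in full. That result assumes $\kappa_n\to\kappa<1$ together with

- (C1) $t_n\to0$ and $\sum t_n=\infty$;
- (C2) $0<\eta\le s_n\le\xi<1$;
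- (C3) $f_n(x^*)\to f(x^*)$;
- (C4) $\vartheta_n\|x_n-x_{n-1}\|/t_n\to0$.

Because $s_n\ge\eta$, condition (C1) implies (H1) and (C4) implies (H3). Condition (H2) follows from (C3) and $\kappa<1$. The bound $s_n\le\xi<1$ is not needed, nor is the bound $\vartheta_n\le\vartheta<1$ imposed in [7].

The following special case contains [7, Theorem 3.12] for the same reasons.

**Corollary 3.10** *Let $v_n\to v$ in $\mathcal H$, and run Algorithm 3.6 with $f_n\equiv v_n$. If (H1) and (H3) hold, then $x_n\to P_\Gamma v$. For $v=0$, the limit is the solution of least norm.*

*Proof* Apply Theorem 3.8 with $f\equiv v$ and $\kappa_n=a_n=0$. ∎

## 4 Applications

A mapping $h$ is *$\nu$-inverse strongly monotone*, where $\nu>0$, if $\langle hx-hy,x-y\rangle\ge\nu\|hx-hy\|^2$ for all $x,y$. The resolvent of a maximal monotone operator $F$ is $J_{\lambda F}=(I+\lambda F)^{-1}$. The following standard result is used only in this section.

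**Proposition 4.1** ([5, Chaps. 4 and 26]) *Let $F$ be maximal monotone, let $h$ be $\nu$-inverse strongly monotone on the whole space, and let $0<\lambda<2\nu$. Then the fixed points of $W=J_{\lambda F}(I-\lambda h)$ are the zeros of $h+F$, the mapping $I-W$ is demiclosed at zero, and*

$$
\|Wx-Wy\|^2\le\|x-y\|^2-\Big(1-\frac{\lambda}{2\nu}\Big)\|(I-W)x-(I-W)y\|^2\qquad\text{for all }x,y .
$$

Let $A:\mathcal H\to\mathcal K$ be a bounded linear operator between real Hilbert spaces. For $i=1,\dots,p$, let $F_i$ and $G_i$ be maximal monotone on $\mathcal H$ and $\mathcal K$, respectively. Let $h_i:\mathcal H\to\mathcal H$ and $g_i:\mathcal K\to\mathcal K$ be inverse strongly monotone with constants $\nu_i$ and $\mu_i$. The *multiple-set split monotone variational inclusion problem* of [7] asks for a point of

$$
\Gamma_M=\{x\in\mathcal H\mid0\in h_i(x)+F_i(x)\text{ and }0\in g_i(Ax)+G_i(Ax),\ i=1,\dots,p\}.
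$$

**Theorem 4.2** *Suppose that $\Gamma_M\ne\emptyset$, that $0<\lambda<2\min_i\min\{\nu_i,\mu_i\}$, and that $\gamma_i>0$ and $\gamma_i\|A\|^2<2-\lambda/(2\mu_i)$ for each $i$. Form $S$ with*

$$
U_i=J_{\lambda F_i}(I-\lambda h_i),\qquad T_i=J_{\lambda G_i}(I-\lambda g_i),\qquad A_i=A .
$$

*Then Theorems 3.4 and 3.8 hold, under their respective hypotheses, with $\Gamma=\Gamma_M$.*

*Proof* By Proposition 4.1, $\Gamma=\Gamma_M$, and the standing assumptions of Sect. 3 hold with $\alpha_i=1-\lambda/(2\nu_i)$ and $\beta_i=\lambda/(2\mu_i)-1$. ∎

*Remark* 4.3 This is [7, Theorem 4.5], except that the interval for $\lambda$ is printed there as closed. That statement fails at both endpoints. Take $\mathcal H=\mathcal K=\mathbb R$, $A=h_i=I$, $F_i=G_i=g_i=0$ and $\nu_i=\mu_i=1$, so that $\Gamma_M=\{0\}$. Then $S=I$ for $\lambda=0$ and $S=-I$ for $\lambda=2$. In neither case does Algorithm 3.3 with $s_n=1$, $\vartheta_n=0$ and $x_1\neq0$ converge to $0$.

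## 5 Conclusion

Under the assumptions of [7], strong convergence of the inertial viscosity algorithm follows from the operator estimate (3.2) and the triangle inequality. Weak compactness is used once, in proving that estimate. The usual boundedness step, the recursions for squared distances, the analysis of subsequences of iterates and the auxiliary lemma on real sequences are all replaced by the single inequality (3.4).
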